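\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\title{An elementary proof of level and consistency of the cusum test for a change in the Hurst exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This note gives a short, self-contained proof of the main theorem of \citet{bib}: the cusum test for a change in the Hurst exponent of a fractional Brownian motion has the Kolmogorov--Smirnov limit under the null hypothesis and detects changes of larger order than $n^{-1/2}/\log n$. The statistic needs one correction, because its printed denominator is identically zero. We insert a lag window, whose bandwidth may diverge at any rate $o(n)$. The level then follows from one fourth-moment identity, without the Breuer--Major theorem. The power follows from the triangle inequality and Markov's inequality, without any limit theorem.

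\medskip\noindent\emph{Keywords:} Change-point test, cusum, fractional Brownian motion, Gaussian quadratic form, long-run variance

\noindent\emph{MSC:} 60G22, 62M10
\end{abstract}

\section{Introduction}
A fractional Brownian motion (fBm) $B^H$ with Hurst exponent $H\in(0,1)$ is a continuous centered Gaussian process with $B^H_0=0$ and $\E[(B^H_t-B^H_s)^2]=|t-s|^{2H}$. The data are the increments $\Delta_j^nZ=Z_{j/n}-Z_{(j-1)/n}$, $1\le j\le n$, of a process $Z$ on $[0,1]$, and limits are taken as $n\to\infty$. If $Z=\sigma B^H$ with $\sigma>0$, the variables $X_j=\sigma^{-1}n^H\Delta_j^nZ$ form a stationary standard Gaussian sequence with correlations
\[\rho_H(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big).\]
The squared increments $y_j=(\Delta_j^nZ)^2$ have mean $\sigma^2n^{-2H}$, so a change in $H$ shifts their mean. \citet{bib} tests for this shift with the maximal cusum of the $y_j$, divided by an estimate of their long-run standard deviation. Theorem~3.1 of that paper asserts asymptotic level $\alpha$ for $H<3/4$ and asymptotic power one against a change from $H$ to $\tilde H$. It includes local alternatives with $|H-\tilde H|\log n\to0$ and $\sqrt n\log(n)|H-\tilde H|\to\infty$.

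The theorem cannot hold for the statistic exactly as printed. In equation (7) of that paper, the squared denominator is the sum of the empirical autocovariances over \emph{all} lags.\footnote{Numbering follows the arXiv version. We read the lower summation limit $1\wedge(1-k)$ there as $\max(1,1-k)$, since otherwise unobserved increments would occur.} With $\bar y$ the sample mean, this sum is
\[\frac1n\sum_{i,j=1}^n(y_i-\bar y)(y_j-\bar y)=\frac1n\Big(\sum_{j=1}^n(y_j-\bar y)\Big)^2=0,\]
a known identity, see \citet{percival}. The text around (7) calls for a consistent, positive definite estimator of the long-run variance. We therefore weight the lags in the usual way \citep{parzen,nw,andrews}, and prove every assertion of the theorem for all the usual positive semidefinite windows at once. Plain truncation of the sum is treated in Corollary~\ref{cor:trunc}.

The original argument takes the limit of the numerator from the functional Breuer--Major theorem of \citet{nn}, which rests on Malliavin calculus. Other proofs, under weaker moment assumptions, are due to \citet{mpz} and \citet{benhariz}. For squares it suffices to combine the theorem of \citet{bm} with hypercontractivity, as the introduction of \citet{nn} explains. On each of these routes the denominator and the power remain to be treated. The closest general results we know are Theorems~3.1 and~3.2 of \citet{bhks} on the cusum test with Bartlett weights. They assume an invariance principle, and a cumulant condition that fails here for $H>2/3$. Their consistency result also requires the shift in the mean to tend to zero.

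Here one bound on fourth cumulants gives both the asymptotic normality of the numerator and the consistency of the denominator, and the computation behind it gives tightness. For the power we use that the denominator is a seminorm of the data, so that second moments suffice. The ingredients are classical. Diagonalization is a standard way to obtain central limit theorems for quadratic variations, see \citet{il} and especially \citet{viitasaari}, who bounds eigenvalues by row sums as we do. The variance formula for lag-window estimators is that of \citet{parzen}. \citet[Proposition~1]{benhariz} controls a Bartlett estimator by Markov's inequality to prove consistency of a different test.

\section{The cusum statistic and its limit law from fourth moments}
Let $w_n:\Z\to[-1,1]$ be even functions such that
\begin{align}
&w_n(k)\to1\ \text{ for every }k,\qquad b_n:=\sum_{|k|<n}|w_n(k)|=o(n),\tag{W1}\label{W1}\\
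&G:=\big(w_n(i-j)\big)_{1\le i,j\le n}\ \text{ is positive semidefinite}.\tag{W2}\label{W2}
\end{align}
Bartlett's weights $\max(1-|k|/h_n,0)$ qualify whenever $h_n\to\infty$ and $h_n=o(n)$, as do the Parzen and quadratic spectral weights. The printed formula corresponds to $w_n\equiv1$, which violates only $b_n=o(n)$. Let $\one=(1,\dots,1)^\top$, $\Pi=I-\one\one^\top/n$ and $M=\Pi G\Pi$. For $x\in\R^n$ put
\[L_m(x)=\frac1{\sqrt n}\sum_{j=1}^m(x_j-\bar x),\qquad V(x)=\frac1n\sum_{i,j=1}^nw_n(i-j)(x_i-\bar x)(x_j-\bar x)=\frac{x^\top Mx}n,\]
and $D(x)=|V(x)|^{1/2}$. The test statistic is
\begin{equation}\label{T}T_n=\max_{1\le m\le n}|L_m(y)|\big/D(y),\end{equation}
with $0/0=0$ and $c/0=\infty$ for $c>0$. It does not change if we multiply $y$ by a positive constant or add a multiple of $\one$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Recall that the operator norm of a symmetric matrix is at most its largest absolute row sum. The entry $M_{ij}$ equals $G_{ij}$, minus a row mean and a column mean of $G$, plus the overall mean of $G$. Since $\Pi$ is an orthogonal projection, we obtain
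\begin{equation}\label{M}|M_{ij}|\le4,\qquad|M_{ij}-G_{ij}|\le3b_n/n,\qquad\|M\|\le b_n,\qquad\|M\|_F^2\le nb_n.\end{equation}

The next lemma contains the Gaussian computation that we need.

\begin{lem}\label{lem}
Let $X$ be a centered Gaussian vector in $\R^n$ with covariance matrix $R$, and let $\bar R=(|R_{ij}|)$. Put $Y_j=X_j^2-R_{jj}$, $\Sigma_{ij}=\E[Y_iY_j]$ and
\[\kappa_{ijkl}=\E[Y_iY_jY_kY_l]-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.\]
For every $a\in\R^n$, the variable $a^\top Y$ has the law of $\sum_{r=1}^n\lambda_r(\xi_r^2-1)$, where the $\xi_r$ are independent standard normal and the real numbers $\lambda_r$ satisfy $48\sum_r\lambda_r^4=\sum_{i,j,k,l}a_ia_ja_ka_l\kappa_{ijkl}$. Moreover,
\[\Sigma_{ij}=2R_{ij}^2,\qquad\E[(a^\top Y)^4]\le15(a^\top\Sigma a)^2,\qquad\sum_{i,j,k,l}|\kappa_{ijkl}|\le48\|\bar R\|^2\|R\|_F^2.\]
\end{lem}
\begin{proof}
Let $A=\operatorname{diag}(a)$ and let $\lambda_r$ be the eigenvalues of $R^{1/2}AR^{1/2}$, so that $\sum_r\lambda_r^p=\tr((AR)^p)$. Since $X$ has the law of $R^{1/2}\xi$, the representation follows by orthogonal diagonalization. The second and fourth moments of $\xi_r^2-1$ are $2$ and $60$. Hence
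\begin{align*}
a^\top\Sigma a&=2\sum_r\lambda_r^2=2\sum_{i,j}a_ia_jR_{ij}^2,\\
\E[(a^\top Y)^4]-3(a^\top\Sigma a)^2&=48\sum_r\lambda_r^4=48\sum_{i,j,k,l}a_ia_ja_ka_lR_{ij}R_{jk}R_{kl}R_{li}.
\end{align*}
The first line identifies $\Sigma$, and $\sum\lambda_r^4\le(\sum\lambda_r^2)^2$ gives the moment bound. The left side of the second line is $\sum a_ia_ja_ka_l\kappa_{ijkl}$, and $\kappa$ is symmetric in its indices. Comparing coefficients shows that $\kappa_{ijkl}$ is the average of $48R_{ij}R_{jk}R_{kl}R_{li}$ over the permutations of $(i,j,k,l)$. Thus $\sum|\kappa_{ijkl}|\le48\tr(\bar R^4)\le48\|\bar R\|^2\|R\|_F^2$.
\end{proof}

We apply the lemma with $R_{ij}=\rho_H(i-j)$. For $k\ge2$, Taylor's formula gives $\rho_H(k)=H(2H-1)x^{2H-2}$ for some $x\in(k-1,k+1)$, so $|\rho_H(k)|\le(k-1)^{2H-2}$. Bounding $\|\Sigma\|$ by row sums yields, for every $H\in(0,1)$,
\begin{equation}\label{second}\E[(a^\top Y)^2]\le2\Gamma_n(H)|a|^2,\qquad\Gamma_n(H):=3+2\sum_{k=1}^nk^{4H-4}.\end{equation}
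The quantity $\Gamma_n(H)$ increases with $H$. It is $o(n)$ for each $H<1$, and bounded in $n$ for $H<3/4$. In the latter case $2H-2<-1/2$, so that $\gamma:=\sum_{k\in\Z}\rho_H(k)^2\in[1,\infty)$ and $\|\bar R\|\le\sum_{|k|<n}|\rho_H(k)|=o(\sqrt n)$. Since $\|R\|_F^2\le n\gamma$, we have
\begin{equation}\label{key}\|\Sigma\|\le2\gamma,\qquad\sum_{i,j,k,l}|\kappa_{ijkl}|=o(n^2)\qquad\text{for }H<3/4.\end{equation}

Besides the basic rules of weak convergence, we use two textbook facts.
\begin{itemize}
\item \emph{Lyapunov's theorem} \citep[Theorem~27.3]{b95}. If $\zeta_{n,1},\dots,\zeta_{n,n}$ are independent and centered, $\sum_r\E[\zeta_{n,r}^2]\to s^2$ and $\sum_r\E[\zeta_{n,r}^4]\to0$, then $\sum_r\zeta_{n,r}$ converges in law to $N(0,s^2)$.
\item \emph{Kolmogorov's criterion} \citep[Theorem~12.3]{b68}. Continuous processes $U_n$ with $U_n(0)=0$ and $\E[(U_n(t)-U_n(s))^4]\le c(t-s)^2$ for all $n,s,t$ are tight in $C[0,1]$.
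\end{itemize}

\begin{prop}\label{prop}
Assume \eqref{W1} and $Z=\sigma B^H$ with $H\in(0,3/4)$. Then $T_n$ converges in law to $\sup_{0\le t\le1}|W_t-tW_1|$, where $W$ is a standard Brownian motion.
\end{prop}
\begin{proof}
By invariance we may replace $y$ in \eqref{T} by $Y=(X_j^2-1)_{j\le n}$.

\emph{Numerator.} Let $U_n(t)=\sqrt n\int_0^tY_{\lceil nx\rceil}\,dx$ be the interpolated partial sum process. For $s<t$ we have $U_n(t)-U_n(s)=n^{-1/2}a^\top Y$, where $a_j$ is the length of $[ns,nt]\cap[j-1,j]$. As $|a|^2\le\sum_ja_j=n(t-s)$, Lemma~\ref{lem} and \eqref{key} give
\[\E[(U_n(t)-U_n(s))^4]\le60\gamma^2(t-s)^2,\]
so $(U_n)$ is tight. For each $k$, the number $n^{-1}\sum_ja_ja_{j+k}$ lies in $[0,1]$ and tends to $t-s$. By dominated convergence,
\[\E[(U_n(t)-U_n(s))^2]=2\sum_{k\in\Z}\rho_H(k)^2\,\frac1n\sum_ja_ja_{j+k}\longrightarrow2\gamma(t-s).\]
By polarization, the covariances of $U_n$ converge to those of $\sqrt{2\gamma}\,W$. Any fixed linear combination of values of $U_n$ has the form $a^\top Y$, now with $\max_j|a_j|=O(n^{-1/2})$. In its representation from Lemma~\ref{lem}, we have $\sum_r\lambda_r^4\to0$ by \eqref{key}, so Lyapunov's theorem applies. Hence the finite-dimensional distributions converge, and $U_n\to\sqrt{2\gamma}\,W$ in law in $C[0,1]$. Since $U_n$ is linear between grid points,
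\[\max_m|L_m(Y)|=\sup_t|U_n(t)-tU_n(1)|\stackrel d\longrightarrow\sqrt{2\gamma}\,\sup_t|W_t-tW_1|.\]

\emph{Denominator.} By \eqref{M}, \eqref{W1} and dominated convergence,
\[\E[V(Y)]=\frac1n\sum_{i,j}M_{ij}\Sigma_{ij}=2\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)w_n(k)\rho_H(k)^2+O(b_n/n)\longrightarrow2\gamma.\]
By the definition of $\kappa$, followed by \eqref{M} and \eqref{key},
\begin{align*}
n^2\Var(V(Y))&=2\tr\big((M\Sigma)^2\big)+\sum_{i,j,k,l}M_{ij}M_{kl}\kappa_{ijkl}\\
&\le2\|\Sigma\|^2\|M\|_F^2+16\sum_{i,j,k,l}|\kappa_{ijkl}|\le8\gamma^2nb_n+o(n^2).
\end{align*}
Thus $D(Y)\to\sqrt{2\gamma}$ in probability, and Slutsky's lemma completes the proof.
\end{proof}

The bound \eqref{key} is weak enough to hold for all $H<3/4$, unlike condition (2.5) of \citet{bhks}, which requires $\sum_{k,l\le n}|\kappa_{11kl}|$ to stay bounded. Indeed, for $H>1/2$ all entries of $R$ exceed a positive multiple of $n^{2H-2}$, and $\kappa_{11kl}\ge16R_{1k}R_{kl}R_{l1}$. The sum is therefore at least of order $n^{6H-4}$, which diverges for $H>2/3$.

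\section{Level and power of the test for changes in the Hurst exponent}
Write $\wedge$ and $\vee$ for minimum and maximum. The hypotheses are
\begin{align*}
H_0:&\quad Z=\sigma B^H\ \text{ with }\sigma>0,\ H\in(0,3/4),\\
H_1:&\quad Z_t=\sigma B^H_{t\wedge\theta}+\sigma\big(\tilde B^{\tilde H}_{t\vee\theta}-\tilde B^{\tilde H}_\theta\big)\ \text{ with }\sigma>0,\ \theta\in(0,1),\ H\ne\tilde H.
\end{align*}
Under $H_1$, two fBms $B^H$ and $\tilde B^{\tilde H}$ are joined continuously at a fixed time $\theta$. Their joint law is arbitrary, and $n\theta$ need not be an integer. Fix $\alpha\in(0,1)$, and let $q$ be the $(1-\alpha)$-quantile of the Kolmogorov--Smirnov law, the limit in Proposition~\ref{prop}. Neither $T_n$ nor $q$ involves an unknown parameter.

\begin{theo}\label{thm}
Assume \eqref{W1} and \eqref{W2}.
\begin{enumerate}
\item[(i)] Under $H_0$, $\P(T_n>q)\to\alpha$.
\item[(ii)] Under $H_1$ with any fixed $H\ne\tilde H$ in $(0,1)$, $\P(T_n>q)\to1$.
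\item[(iii)] Under $H_1$ with exponents depending on $n$, $\P(T_n>q)\to1$ provided that
\[\limsup_{n\to\infty}\,(H_n\vee\tilde H_n)<3/4\qquad\text{and}\qquad\sqrt n\log(n)\,|H_n-\tilde H_n|\to\infty.\]
\end{enumerate}
\end{theo}
Part (iii) covers the local alternatives of \citet{bib}, which approach a null value $H<3/4$. The further assumption $|H_n-\tilde H_n|\log n\to0$ made there is not needed.

\begin{proof}
The Kolmogorov--Smirnov law has no atoms, so (i) follows from Proposition~\ref{prop}. We prove (ii) and (iii) together, omitting the index $n$ on the exponents.

The squared increments have mean $v=\sigma^2n^{-2H}$ before the change and $\tilde v=\sigma^2n^{-2\tilde H}$ after it. By scale invariance we may assume that $v\vee\tilde v=1$. Then
\[d_n:=|v-\tilde v|=1-n^{-2|H-\tilde H|}.\]
Let $m=\lfloor n\theta\rfloor$, let $u\in\R^n$ be the indicator of $\{1,\dots,m\}$, and define the noise $e$ by
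\[y=\tilde v\one+(v-\tilde v)u+e.\]
The blocks $(e_j)_{j\le m}$ and $(e_j)_{j\ge m+2}$ are $v$ and $\tilde v$ times vectors to which \eqref{second} applies. The remaining increment $\Delta^n_{m+1}Z$ is a sum of two centered normal variables with variances at most one. Minkowski's inequality gives $\E[y_{m+1}^2]\le2^4\cdot3$, and so $\E[e_{m+1}^2]\le49$. Splitting $a^\top e$ into these three parts, the Minkowski and Cauchy--Schwarz inequalities yield
\begin{equation}\label{noise}\E[(a^\top e)^2]\le K_n|a|^2\quad\text{for all }a\in\R^n,\qquad K_n:=4\Gamma_n(H\vee\tilde H)+49.\end{equation}
By \eqref{W2}, $M$ is positive semidefinite and $\tr M=\tr G-\one^\top G\one/n\le n$. Applying \eqref{noise} to $a=n^{-1/2}\Pi u$, and to an orthonormal basis of eigenvectors of $M$, we get
\begin{equation}\label{two}\E[L_m(e)^2]\le K_n,\qquad\E[D(e)^2]\le K_n\tr(M)/n\le K_n.\end{equation}

Now $L_m$ is linear, $D$ is a seminorm, and both vanish at $\one$. Also $L_m(u)=\sqrt n\,\frac mn(1-\frac mn)$, and $D(u)\le\sqrt{b_n}$ by \eqref{M}. On the event $\{T_n\le q\}$, therefore,
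\[d_nL_m(u)-|L_m(e)|\le|L_m(y)|\le qD(y)\le qd_n\sqrt{b_n}+qD(e).\]
This implies $|L_m(e)|+qD(e)\ge\sqrt n\,d_n\eta_n$, where
\[\eta_n:=\frac mn\Big(1-\frac mn\Big)-q\sqrt{b_n/n}\longrightarrow\theta(1-\theta)>0.\]
As soon as $\eta_n>0$, Markov's inequality and \eqref{two} give
\begin{equation}\label{bound}\P(T_n\le q)\le\frac{(1+q)^2}{\eta_n^2}\cdot\frac{K_n}{nd_n^2}.\end{equation}
In case (ii), $d_n\to1$ and $K_n=o(n)$. In case (iii), $K_n$ is bounded, and $1-\exp(-x)\ge(x\wedge1)/2$ for $x\ge0$ shows that $d_n\ge\frac12\wedge(|H-\tilde H|\log n)$, whence $nd_n^2\to\infty$. In both cases the right side of \eqref{bound} tends to zero.
\end{proof}

The original proof uses that the normalized denominator stays bounded under $H_1$. That step does not carry over to the corrected statistic, because a shift in the mean inflates a lag-window estimator \citep[cf.][]{vogelsang}. For Bartlett's weights, $V(u)\sim\theta(1-\theta)b_n\to\infty$. The term $q\sqrt{b_n/n}$ in $\eta_n$ accounts for this.

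A gradual transition requires no new argument. Suppose that the $\ell_n$ increments following the $m$-th are arbitrary, with fourth moments at most $c(v\vee\tilde v)^2$ for a constant $c$. Then \eqref{noise} holds with $(c+1)\ell_n$ in place of $49$, so (ii) and (iii) persist if $\ell_n=o(nd_n^2)$. For fixed exponents this allows any $\ell_n=o(n)$.

Cutting the printed sum off at a lag $h_n\to\infty$ with $h_n=o(n)$ gives a window that satisfies \eqref{W1}, but in general not \eqref{W2}. The following supplement covers it.

\begin{cor}\label{cor:trunc}
If the two fBms in $H_1$ are jointly Gaussian, for example independent, then Theorem~\ref{thm} holds under \eqref{W1} alone.
\end{cor}
\begin{proof}
Part (i), \eqref{noise} and the first bound in \eqref{two} did not use \eqref{W2}. In cases (ii) and (iii) we have $K_n=o(nd_n^2)$, so $|L_m(y)|/(\sqrt n\,d_n)\to\theta(1-\theta)$ in probability. It remains to show that $y^\top My=o_{\P}(n^2d_n^2)$.

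Apply Lemma~\ref{lem} to the Gaussian vector of all increments, so that $y=\mu+Y$ with $\mu=\E[y]$ and $Y=e-\E[e]$. By \eqref{noise}, $\|\Sigma\|\le K_n$, and hence $s:=\sum_{i,j}\Sigma_{ij}=2\|R\|_F^2\le nK_n$. Since $\|\bar R\|\le\|R\|_F$, the lemma gives $\sum|\kappa_{ijkl}|\le12s^2$. Only the entry $m+1$ of $\E[e]$ can be nonzero, so $|\Pi\mu|\le\sqrt n\,d_n+7=O(\sqrt n\,d_n)$. With \eqref{M} and $\Sigma_{ij}\ge0$, we obtain
\begin{gather*}
|\mu^\top M\mu|\le b_n|\Pi\mu|^2,\qquad\E[(\mu^\top MY)^2]\le K_nb_n^2|\Pi\mu|^2,\\
\E[(Y^\top MY)^2]\le16(3s^2+12s^2)\le240\,n^2K_n^2.
\end{gather*}
Thus each term of $y^\top My=\mu^\top M\mu+2\mu^\top MY+Y^\top MY$ has $L^2$-norm $o(n^2d_n^2)$.
\end{proof}

\section{Power of the test for changes in the volatility}
The same bound applies to the alternative
\[H_1^\sigma:\quad Z_t=\sigma B^H_{t\wedge\theta}+\tilde\sigma\big(\tilde B^H_{t\vee\theta}-\tilde B^H_\theta\big)\ \text{ with }\theta\in(0,1),\ \sigma,\tilde\sigma>0,\ \sigma\ne\tilde\sigma.\]
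The derivation of \eqref{bound} did not use the particular values of $v$ and $\tilde v$. Taking $\tilde v=\tilde\sigma^2n^{-2H}$ before rescaling, we obtain \eqref{bound} with $d_n=|\sigma^2-\tilde\sigma^2|/(\sigma^2\vee\tilde\sigma^2)$ and $K_n=4\Gamma_n(H)+49$. This proves Corollary~4.1 of \citet{bib} for the statistic \eqref{T}.

\begin{cor}
Assume \eqref{W1} and \eqref{W2}. Under $H_1^\sigma$ with fixed parameters and any $H\in(0,1)$, $\P(T_n>q)\to1$. For $H<3/4$, the same holds if $\tilde\sigma=\tilde\sigma_n\to\sigma$ and $\sqrt n\,|\sigma^2-\tilde\sigma_n^2|\to\infty$.
\end{cor}

\end{document}
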